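# Minimax Joint Skeleton Estimation of Multiple Directed Acyclic Graphs with Mislabeled Samples

Claude

*Autonomous unpublished manuscript*

**Summary:** Directed acyclic graphs (DAGs) are often estimated from samples that come from several populations and carry imperfect population labels. Liu, Sun and Liu (2019) showed that, with correct labels and an irrepresentability condition, a local minimizer of their criterion recovers the conditional independence graphs, from which the DAG skeletons follow. We prove exact recovery without irrepresentability, allowing a constant fraction of wrong labels with an unknown confusion matrix. Let there be $K$ Gaussian populations, $p$ variables, edge strength $\lambda$, and label error rate at most $\varepsilon$, bounded away from $1/2$. For fixed $K$, bounded eigenvalues and degrees $O(\log p)$, the minimax sample size has order
$$\lambda^{-2}\{\log p+(\varepsilon/\lambda)^{2K-2}\}.$$
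Label errors therefore have an additive cost that does not depend on the dimension. For constant $\varepsilon>0$, the result holds for all degrees. No separation between the populations is required.

**Keywords:** DAG; Gaussian mixture; Label noise; Minimax sample size; Neighborhood selection

## 1. Introduction

Gene expression studies of cancer usually pool patients of several subtypes. Each subtype has its own regulatory network, genes far outnumber patients, and some recorded subtypes are wrong. We ask how many additional samples these errors cost when every network must be recovered exactly.

A regulatory network is commonly modeled by a DAG. Observational data do not determine all edge directions, so the usual target is the *skeleton*, the undirected graph with the same adjacencies.

For one population, the PC algorithm (Kalisch and Bühlmann, 2007) and the two-stage PenPC method (Ha et al., 2016) estimate the skeleton consistently in high dimensions. Gao et al. (2025) determined the minimax sample size for poly-forests. Misra et al. (2020) recovered undirected Gaussian graphs of degree $q$ from $O(q\lambda^{-2}\log p)$ samples without eigenvalue conditions.

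For several populations, Liu, Sun and Liu (2019) proposed MPenPC. Their Theorem 1 assumes correct labels and asserts that a good local minimizer exists. It needs irrepresentability to identify the individual graphs, and its soft-label version needs a further condition on the labels. The later guarantees of Wang et al. (2020) and Chang and Taskin (2026) also take the labels as correct. Hao et al. (2018) estimate clusters and undirected graphs together, starting from a suitable initial value. Work on unknown label noise often identifies the classes through irreducibility conditions (Scott et al., 2013; Katz-Samuels et al., 2019), which Gaussian populations need not satisfy. Two recent preprints (arXiv:2612.46005 and arXiv:2612.49006) study minimax Wasserstein rates for unlabeled location-scale Gaussian mixtures. To our knowledge, the sample size for exact graph recovery under unknown label noise has not been determined.

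In this paper, we determine it with a new two-stage estimator and a matching lower bound. Inverting the confusion matrix would remove the bias caused by wrong labels, but this matrix may be unidentifiable. We show that correcting the bias along at most $K^2$ selected directions corrects it along all the directions we need. Each selected direction gives a univariate problem, for which we prove a sharp stability bound.

Section 2 describes the method and Section 3 its computation. Section 4 states the results, including one for labels produced by clustering. Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

Section 2.1 sets up the model. Section 2.2 corrects covariance estimates for label errors, and Section 2.3 uses the corrected estimates to recover the graphs.

### 2.1 Review of DAG Estimation

Population $k\in\{1,\dots,K\}$ has law $\mathcal N_k=\mathcal N(\mu^{(k)},\Sigma^{(k)})$ on $\mathbb R^p$. It is generated by linear structural equations with independent Gaussian errors on a DAG $\mathcal D^{(k)}$. Its conditional independence graph (CIG) $\mathcal G^{(k)}$ joins $j\ne l$ when $(\Sigma^{(k)})^{-1}_{jl}\neq0$. Write $A_j^{(k)}$ for the neighborhood of $j$ in $\mathcal G^{(k)}$, and $\rho^{(k)}(j,l\mid S)$ for the partial correlation of $X_j$ and $X_l$ given $X_S$.

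Two nonadjacent nodes of a DAG are independent given the parents of one of them. Under faithfulness, parents are CIG neighbors. As in PenPC and MPenPC, we therefore estimate the CIG first and then search its neighborhoods for separating sets.

### 2.2 Joint Estimation of Covariances with Noisy Labels

We observe $n$ independent copies of $(X,Y)$, where $Y\in\{1,\dots,K\}$ is the recorded label. A soft label can be converted by drawing $Y$ from it. Let $P_a$ be the law of $X$ given $Y=a$. If $Y$ is independent of $X$ given the true population $G$, then
$$P_a=\sum_k M_{ak}\mathcal N_k,\qquad M_{ak}=\Pr(G=k\mid Y=a).\tag{1}$$
The matrix $M$ is unknown. It lies in the set $\mathcal M_\varepsilon$ of row-stochastic matrices whose diagonal entries are at least $1-\varepsilon$, where $\varepsilon\le\varepsilon_0<1/2$. All eigenvalues of the $\Sigma^{(k)}$ lie in $[1/L,L]$.

Split the sample into three nearly equal parts. For a unit vector $u$, put $v_k(u)=u^T\Sigma^{(k)}u$. Within a given part, let $\hat\phi_a(u)$ be the average of $\exp(\mathrm i u^TX)$ over the samples labeled $a$, or zero if there are none. For $w\in\mathbb R^K$, define
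$$\hat Q(u,w)=\Big|\sum_a w_a\hat\phi_a(u)\Big|^2,\qquad \psi(x)=-\log\max(x,e^{-L}).$$
If $w^{(k)}$ is row $k$ of $M^{-1}$, then $\psi\{\hat Q(u,w^{(k)})\}$ estimates $v_k(u)$, whatever the means are. Such inverse weighting is standard when $M$ is known (Natarajan et al., 2013). Belomestny et al. (2019) used characteristic functions for covariance estimation.

Since $M$ is unknown, we *calibrate* a finite set $\mathcal U$ of unit vectors as follows.

1. On part 2, form $z(u)=(\operatorname{Re}\{\hat\phi_a(u)\overline{\hat\phi_b(u)}\})_{a,b}\in\mathbb R^{K^2}$. Let $D\le K^2$ be the dimension of the span of $\{z(u):u\in\mathcal U\}$. Choose *anchors* $u_1,\dots,u_D\in\mathcal U$ whose images span a parallelepiped of maximal volume. By Cramer's rule,
$$z(u)=\sum_{i=1}^D s_i(u)z(u_i),\qquad |s_i(u)|\le1\quad(u\in\mathcal U).\tag{2}$$
This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

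2. On part 3, fit the univariate version of (1) to $u_i^TX$, separately for each anchor. Minimize the largest of the $K$ Kolmogorov distances between the empirical and fitted laws, over the grid in Section 3. Call the fitted variances $\tilde v_k(u_i)$.

3. For every $u\in\mathcal U$, set $\hat v_k(u)=\psi\{\sum_i s_i(u)e^{-\tilde v_k(u_i)}\}$.

To pass from variances to matrices, fix for each node set $T$ a $1/4$-net $\mathcal U(T)$ of the unit vectors supported on $T$, of size $e^{O(|T|)}$. Given values $\hat v(u)$, the *matrix fitted on $T$* is a symmetric $\Gamma$ that minimizes $\max_{u\in\mathcal U(T)}|u^T\Gamma u-\hat v(u)|$. We replace it by the identity if it is not positive definite.

### 2.3 Joint Estimation of Multiple Skeletons with Noisy Labels

Let $\mathcal W_k$ be a $c_0\lambda$-net, in $\ell_1$, of the ball of radius $2\varepsilon/(1-2\varepsilon_0)$ about the $k$-th coordinate vector of $\mathbb R^K$. Put $H=\lceil6L^4\rceil$. **Stage I** has three steps.

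*Screening.* For each $k$, $j$ and $w\in\mathcal W_k$, run the following branching search from $S=\emptyset$, using the values $\psi\{\hat Q(u,w)\}$ from part 1. At a set $S$ with $|S|<q$, rank the nodes $l\notin S\cup\{j\}$ by their absolute partial covariance with $j$ given $S$, computed from the matrix fitted on $S\cup\{j,l\}$. For each $1\le b\le q-|S|$ and each choice of $b$ nodes of rank at most $Hb$, add these nodes to $S$ and continue. Let $\mathcal S_j^{(k)}$ contain all sets visited, over all $w$.

*Calibration.* Calibrate the union of the nets $\mathcal U(S\cup S'\cup\{j\})$ over all $j,k$ and $S,S'\in\mathcal S_j^{(k)}$. Fit a matrix to $\hat v_k$ on each such set, and write $\hat\rho$ for its partial correlations.

*Selection.* Let $\hat A_j^{(k)}$ be any $S\in\mathcal S_j^{(k)}$ such that, for every $S'\in\mathcal S_j^{(k)}$ and $V=S\cup S'$,
$$\{l\in V:|\hat\rho(j,l\mid V\setminus\{l\})|>\lambda/2\}=S.\tag{3}$$
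Take the empty set if there is no such $S$. This comparison follows the support test of Misra et al. (2020). Join two nodes in $\hat{\mathcal G}^{(k)}$ if each selects the other.

**Stage II** uses the matrices already fitted on $\hat A_j^{(k)}\cup\{j\}$. It deletes an edge $j-l$ if $|\hat\rho(j,l\mid S)|\le\lambda/2$ for some $S\subseteq\hat A_j^{(k)}\setminus\{l\}$, or if the same holds with $j$ and $l$ exchanged. The remaining graph is the skeleton estimate.

## 3. Computation and Tuning Parameter Selection

The method takes $K$ and the bounds $L,\varepsilon,\varepsilon_0,q,\lambda$ as inputs. The small constant $c_0$ depends only on $K,L,\varepsilon_0$.

The univariate fits search over $1/n$-nets of $\mathcal M_\varepsilon$ and $[1/L,L]$. The candidate means are the multiples of $1/n$ within distance 1 of an observed projection. The matrix fits are linear programs, and the anchors can be found by enumeration.

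In one screening search, there are at most $2^q$ sequences of batch sizes, and each allows at most $2^{Hq}$ choices of nodes. Hence
$$|\mathcal S_j^{(k)}|\le(1+C\varepsilon/\lambda)^K\,2^{(H+1)q}.\tag{4}$$
For fixed $K,L,\varepsilon_0$ and $n\ge\lambda^{-2}$, the total cost is $2^{O(q)}(np)^{O(1)}$. No initial value is needed.

## 4. Theoretical Properties

Fix $L\ge K\ge2$ and $\varepsilon_0<1/2$. The letters $c,C$ denote positive constants that depend only on these numbers and may change between occurrences. Let $p\ge2$, $q\ge1$, $0<\lambda\le1/2$, $0\le\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/8$. Define
$$R=(1+\varepsilon/\lambda)^{K-1}.$$
We use the following conditions, for all populations, labels and nodes.

- **(A1)** The eigenvalues of $\Sigma^{(k)}$ lie in $[1/L,L]$.
- **(A2)** $|A_j^{(k)}|\le q$, and $|\rho^{(k)}(j,l\mid\text{all other nodes})|\ge\lambda$ for $l\in A_j^{(k)}$.
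- **(A3)** $\Pr(Y=a)\ge1/L$. For some $M\in\mathcal M_\varepsilon$, each $P_a$ is within total variation distance $\xi$ of $\sum_kM_{ak}\mathcal N_k$.
- **(A4)** If $j$ and $l$ are adjacent in $\mathcal D^{(k)}$, then $l\in A_j^{(k)}$ and $|\rho^{(k)}(j,l\mid S)|\ge\lambda$ for all $S\subseteq A_j^{(k)}\setminus\{l\}$.

The means are unrestricted, and the populations may be arbitrarily close or equal. Model (1) is the case $\xi=0$, and correct labels give $\varepsilon=\xi=0$.

**THEOREM 1 (Stage I Consistency).** *Assume (A1)–(A3) and*
$$\xi\le c\lambda/R,\qquad n\ge C\lambda^{-2}\{q+\log p+R^2\log(1/\alpha)\}.\tag{5}$$
*Then, with probability at least $1-\alpha$, $\hat A_j^{(k)}=A_j^{(k)}$ for all $j$ and $k$.*

With $\alpha=1/(8p)$, this gives the per-population conclusion of Theorem 1(ii) of Liu et al. (2019). Here it holds for a specified estimator, without irrepresentability, and with label errors that need not vanish.

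The parameter $\xi$ also admits labels that depend arbitrarily on $X$. Suppose $\Pr(G\ne a\mid Y=a)$ and $\Pr(Y\ne a\mid G=a)$ are at most $e$. Then $P_a$ and $\mathcal N_a$ are both within $e$ of the law of $X$ given $Y=G=a$. So (A3) holds with $\varepsilon=0$ and $\xi=2e$.

**THEOREM 2 (Stage II Consistency).** *Under (A1)–(A4) and (5), with probability at least $1-\alpha$ the method recovers all $K$ CIGs and all $K$ skeletons.*

The next result shows that the dependence on the label errors in (5) cannot be improved.

**THEOREM 3 (Optimality).** *Suppose an estimator recovers all skeletons, or all CIGs, with probability at least $1-\alpha$ for every model satisfying (A1)–(A4). Then*
$$\xi\le C\lambda/R\qquad\text{and}\qquad n\ge c\lambda^{-2}\{\log p+R^2\log(1/\alpha)\}.$$
*The bound on $n$ holds already for $\xi=0$.*

Conditions (A1) and (A2) force all degrees to be at most $L^4/\lambda^2$ (Appendix C), so $q$ can be capped at this value. Consequently, under model (1), the minimax sample size satisfies
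$$n^*\asymp\frac{\log p+(1+\varepsilon/\lambda)^{2K-2}\log(1/\alpha)}{\lambda^2}\tag{6}$$
whenever $\min(q,\lambda^{-2})=O(\log p+R^2)$. For fixed $\alpha$, this has two consequences.

- If $q=O(\log p)$, noisy labels give the same rate as correct labels exactly when $\varepsilon=O\{\lambda(\log p)^{1/(2K-2)}\}$.
- If $\varepsilon>0$ is constant, then $n^*\asymp\lambda^{-2}\log p+\lambda^{-2K}$ for every $q$.

When $\varepsilon\ge C\lambda$, the proof of Theorem 3 gives two models with different skeletons but identical within-label means and covariances. The population regressions and partial correlations targeted by hard-label MPenPC are the same in both, so they do not determine the skeletons.

Labels obtained by clustering a few principal component scores, as in the simulations of Liu et al. (2019), need not satisfy (A3) with small $\xi$. Their accuracy does, however, imply that the scores separate the populations. This removes the factor $R^2$.

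**THEOREM 4 (Labels Computed from Scores).** *Assume (A1), (A2) and (A4), and let $X\sim\sum_k\pi_k\mathcal N_k$ with $\pi_k\ge1/L$. Let $U$ be a known $p\times r$ matrix with orthonormal columns, chosen independently of the sample. Suppose some rule based on $U^TX$ labels each population correctly with probability at least $1-\varepsilon_0$. If*
$$n\ge C_r\lambda^{-2}\{q+\log(p/\alpha)\},$$
*where $C_r$ also depends on $r$, then there is an estimator that recovers all CIGs and skeletons, up to one permutation of the populations, with probability at least $1-\alpha$.*

## 5. Conclusion

Unknown label noise adds a dimension-free term to the sample size for joint skeleton estimation, and (6) gives its exact order.

The results have three limitations. First, $K$ is fixed, and some constants come from compactness arguments and are not explicit. Second, our lower bound does not match the term $q/\lambda^2$ when $q$ is much larger than $\log p+R^2$. Third, the estimator differs from MPenPC and has not been evaluated numerically. Whether a penalized regression can attain (6) remains open.

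## Supplementary Material

### Appendix A. A Univariate Stability Bound

This appendix combines the zero-crossing idea of Kalai et al. (2010) with a multiscale compactness argument in the spirit of Heinrich and Kahn (2018). Its goal is Lemma 5.

Call $\theta=(\mu,v)\in\mathbb R^2$ an *atom*, and put
$$|\theta|=|\mu|+|v|^{1/2},\qquad E_\theta(t)=\exp(\mu t+vt^2/2),\quad t\in\mathbb C.$$
Then $|\theta-\theta'|$ is a metric and $E_\theta E_{\theta'}=E_{\theta+\theta'}$. The substitution $t\mapsto t/h$ divides $|\theta|$ by $h$.

An *$N$-sum* is a real linear combination of at most $N$ functions $E_\theta$. For an entire function $F$ and a finite signed measure $\nu$, write
$$\|F\|_N=\max_{0\le s\le2N-2}|F^{(s)}(0)|,\qquad\|\nu\|=\sup_x|\nu(-\infty,x]|.$$
For $v>0$, let $f_v$ be the density of $\mathcal N(0,v)$.

**LEMMA 1.** *Let $\zeta_i=(\mu_i,v_i)$ be distinct atoms. Let $P_i$ be real polynomials, not all zero, with $\deg P_i\le2N_i-2$ for positive integers $N_i$ satisfying $\sum_iN_i\le N$. Then $\|\sum_iP_iE_{\zeta_i}\|_N>0$.*

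*Proof.* Multiplication by $e^{vt^2/2}$ preserves the order of vanishing at zero, so assume all $v_i>0$. The sum is then the two-sided Laplace transform of
$$g(x)=\sum_iP_i(-\partial_x)f_{v_i}(x-\mu_i).$$
As $t\to+\infty$, the nonzero term with lexicographically largest $(v_i,\mu_i)$ dominates the transform. Hence $g\not\equiv0$.

We show by induction on the number of terms that any function of this form has at most $2\sum_iN_i-2$ sign changes. We use two facts. A bound on the number of sign changes passes to pointwise limits. Convolution with a Gaussian does not increase the number of sign changes of a finite signed measure (Karlin, 1968, Chapter 5).

By the first fact, we may assume $v_1<v_i$ for $i>1$. Let $g_0=\sum_{i>1}P_i(-\partial_x)f_{v_i-v_1}(x-\mu_i)$. Finite differences give signed measures $\sigma_\eta$, supported on the $2N_1-1$ points $\mu_1+j\eta$, $0\le j\le2N_1-2$, such that
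$$\sigma_\eta*f_{v_1}\to P_1(-\partial_x)f_{v_1}(x-\mu_1)\qquad(\eta\to0).$$
Set $g_0$ to zero on the interval spanned by these points, and add $\sigma_\eta$. Inserting this block adds at most $2N_1$ sign changes. If $g_0\equiv0$, the result has at most $2N_1-2$. Convolving with $f_{v_1}$ and letting $\eta\to0$ completes the induction.

There is therefore a nonzero polynomial $Q$ of degree at most $2N-2$ with $Qg\ge0$. Since $\int Qg>0$, some moment of $g$ of order at most $2N-2$ is nonzero. ∎

Write $F_m\Rightarrow F$ if $\sup_{t\in\mathbb C}|F_m(t)-F(t)|e^{-\gamma|t|^2}\to0$ for every $\gamma>0$. This implies convergence of all derivatives at zero. Convergence to a polynomial is preserved under multiplication by $E_{\theta_m}$ when $\theta_m\to0$.

**LEMMA 2.** *Let $F_m$ be $N$-sums whose atoms tend to zero, with $\|F_m\|_N$ bounded. Then, along a subsequence, $F_m\Rightarrow P$ for a polynomial $P$ of degree at most $2N-2$.*

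*Proof.* We first record a consequence that is used in the induction and afterwards. Let
$$\Psi_m=\sum_iG_{m,i}E_{\zeta_i},$$
where the $\zeta_i$ are distinct, $G_{m,i}$ is an $N_i$-sum with atoms tending to zero, and $\sum_iN_i\le N$. Suppose that for each $m$ the $G_{m,i}$ are not all zero. Then $\kappa_m=\max_i\|G_{m,i}\|_{N_i}$ is positive by Lemma 1. If Lemma 2 holds for each $N_i$, then along a subsequence
$$G_{m,i}/\kappa_m\Rightarrow P_i\quad\text{(not all zero)},\qquad\kappa_m=O(\|\Psi_m\|_N).\tag{7}$$
The last assertion follows from Lemma 1 applied to $\sum_iP_iE_{\zeta_i}$.

Now induct on $N$. After multiplying $F_m$ by $E_{-\theta}$ for one of its atoms $\theta$, we may assume that zero is an atom. Let $h_m\to0$ be the largest $|\theta|$ among its atoms. If $F_m$ is constant for infinitely many $m$, as it is when $N=1$, the claim is immediate.

Otherwise put $\Psi_m(t)=F_m(t/h_m)$. Its atoms lie in the unit ball, with one at zero and one on the boundary. Pass to a subsequence on which the atoms converge, and group them by their limits. There are at least two groups, so each $N_i<N$ and (7) applies. For large $m$,
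$$\kappa_m=O(h_m^{-(2N-2)}),\qquad|\Psi_m(z)|\le O(\kappa_m)e^{|z|^2}.$$
Thus $\Psi_m$ differs from its Taylor polynomial of degree $2N-2$ by at most $O(\kappa_m)|z|^{2N-1}e^{|z|^2}$. This follows from Cauchy's estimates for $|z|\le1$ and from the triangle inequality for $|z|>1$.

The corresponding remainder of $F_m$ is at most $O(h_m)|t|^{2N-1}e^{h_m^2|t|^2}$, so it tends to zero in the sense of $\Rightarrow$. The Taylor polynomials of $F_m$ have bounded coefficients, so a subsequence of them converges. ∎

In the next two lemmas, constants may also depend on $N$ and $\gamma$.

**LEMMA 3.** *Split at most $N$ atoms $\theta_i$ into two sets at distance at least $\gamma>0$. Let $I$ index the first set.*

*(i) If all $|\theta_i|\le1$, then $\|\sum_{i\in I}b_iE_{\theta_i}\|_N\le C\|\sum_ib_iE_{\theta_i}\|_N$.*

*(ii) If all variances lie in $[1/L,L]$ and $|\theta_i-\theta_0|\le1$ for $i\in I$, then $\|\sum_{i\in I}b_iE_{\theta_i-\theta_0}\|_N\le C\|\sum_ib_i\mathcal N(\theta_i)\|$.*

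*Proof.* In each case, suppose there is a sequence whose $m$-th term violates the inequality with $C=m$.

(i) Pass to convergent atoms and group them by their limits. Each group lies on one side of the split. By (7), the left side is $O(\kappa_m)$, and $\kappa_m$ is at most a constant times the norm on the right. This is a contradiction.

(ii) Pass to a subsequence on which the variances converge and all differences of means converge in $[-\infty,\infty]$. Group together atoms whose differences tend to zero, and choose a representative $\zeta_{m,i}$ in each group. Group $i$ has Laplace transform $G_{m,i}E_{\zeta_{m,i}}$. Define $\kappa_m$ as above. By Lemma 2, we may assume $G_{m,i}/\kappa_m\Rightarrow P_i$ with $P_1\ne0$. The left side is again $O(\kappa_m)$.

Divide the density of group $i$ by $\kappa_m$ and center it at the mean of its representative. By Fourier inversion, it converges uniformly to $P_i(-\partial_x)f_{v_i}$, which vanishes at infinity.

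Now center the whole measure at the representative mean of group 1. Groups whose means escape to infinity contribute nothing on compact sets in the limit. The remaining groups have distinct limiting atoms, so their limiting densities have a nonzero sum by Lemma 1. Some interval therefore has absolute mass at least a constant times $\kappa_m$. This is again a contradiction. ∎

**LEMMA 4.** *Let $\nu=\sum_{i\le N}b_i\mathcal N(\theta_i)$ have variances in $[1/L,L]$. Let $0<h\le1/2$, and suppose no $|\theta_i-\theta_0|$ lies in $(h,2h)$. Then $F=\sum_{|\theta_i-\theta_0|\le h}b_iE_{\theta_i-\theta_0}$ satisfies*
$$|F^{(s)}(0)|\le C\|\nu\|h^{s-(2N-2)},\qquad0\le s\le2N-2.$$

*Proof.* Define $[G]_\sigma=\sigma^{2N-2}\|G(\cdot/\sigma)\|_N$. This is nondecreasing in $\sigma$.

Among $N+1$ equal open subintervals of $(1/2,1)$, one contains no distance $|\theta_i-\theta_0|$. Discard the atoms beyond it. By Lemma 3(ii), the remaining sum $G$, centered at $\theta_0$, satisfies $[G]_1\le C\|\nu\|$.

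Let $\sigma$ be the largest remaining distance. If $\sigma>h$, then $\sigma\ge2h$. The interval $(\sigma/2,\sigma)$ contains a gap of length $\sigma/(2N+2)$. Discard the atoms beyond this gap. By Lemma 3(i) applied to $G(\cdot/\sigma)$, this increases $[G]_\sigma$ by at most a constant factor.

Each such step removes at least one atom and keeps all atoms within distance $h$. The scales decrease, so after at most $N$ steps we obtain $[F]_h\le C\|\nu\|$. ∎

**LEMMA 5.** *Let $M,M'\in\mathcal M_\varepsilon$, and let $\theta_k=(\mu_k,v_k)$ and $\theta'_k=(\mu'_k,v'_k)$ have variances in $[1/L,L]$. Suppose that $\delta>0$ and*
$$\max_a\Big\|\sum_kM_{ak}\mathcal N(\theta_k)-\sum_kM'_{ak}\mathcal N(\theta'_k)\Big\|\le\delta.$$
*Then $\max_k|v_k'-v_k|\le C(\delta+\varepsilon^{1-1/K}\delta^{1/K})$.*

*Proof.* The variances are bounded, so we may assume $\delta\le c$. In the maximum row sum norm, $\|M-I\|_\infty\le2\varepsilon$. The Neumann series gives
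$$\|M^{-1}\|_\infty\le\frac1{1-2\varepsilon_0},\qquad\|M^{-1}-I\|_\infty\le\frac{2\varepsilon}{1-2\varepsilon_0},\tag{8}$$
and likewise for $M'$. Put $\Lambda=(M')^{-1}M$. Then $\|\Lambda-I\|_\infty\le C\varepsilon$, and the measures
$$\nu_i=\mathcal N(\theta_i')-\sum_j\Lambda_{ij}\mathcal N(\theta_j)$$
satisfy $\|\nu_i\|\le C\delta$. Each has at most $K+1$ atoms.

Fix $k$. For a small constant $c_1$, set
$$h_0=\min[\,2^{-2K-1},\{\delta/(c_1\varepsilon)\}^{1/(2K)}\,],$$
where the second entry is infinite if $\varepsilon=0$. For small enough $c$, we have $\delta h_0^{-2K}\le c_1$. By the pigeonhole principle, some $h\in\{h_0,2h_0,\dots,2^{2K}h_0\}$ has none of the $2K$ atoms at a distance in $(h,2h)$ from $\theta_k$. Let $J$ and $J'$ index the unprimed and primed atoms within distance $h$ of $\theta_k$.

Lemma 4, with $N=K+1$ and $s=0$, gives
$$\Big|1\{i\in J'\}-\sum_{j\in J}\Lambda_{ij}\Big|\le Cc_1\quad\text{for every }i.$$
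Averaging with weights $M'_{ki}$ yields $|\sum_{i\in J'}M'_{ki}-\sum_{j\in J}M_{kj}|\le Cc_1$. The second sum is at least $1-\varepsilon$. If $k\notin J'$, the first is at most $\varepsilon$. Choosing $Cc_1<1-2\varepsilon_0$ therefore forces $k\in J'$.

Write $(\mu,v)=\theta_k'-\theta_k$, and apply Lemma 4 to $\nu_k$ with $s=1,2$. The atom $\theta_k$ contributes nothing to these derivatives. The other unprimed atoms in $J$ contribute at most $C\varepsilon h^s$. Hence
$$|\mu|\le Ch(\varepsilon+\delta h^{-2K}),\qquad|\mu^2+v|\le Ch^2(\varepsilon+\delta h^{-2K}).$$
The factor in parentheses is bounded, so $|v|\le C(\varepsilon h_0^2+\delta h_0^{2-2K})$.

If $h_0$ equals the second entry of its minimum, this is at most $C\varepsilon^{1-1/K}\delta^{1/K}$. Otherwise $\varepsilon\le C\delta$, and it is at most $C\delta$. ∎

### Appendix B. Accuracy of Calibration

**LEMMA 6.** *Assume (A1) and (A3), and fix a finite nonempty $\mathcal U$. Put*
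$$\delta=\xi+\sqrt{\log(1/\alpha)/n},\qquad\eta=\delta+\sqrt{\log|\mathcal U|/n},$$
*and suppose $\delta\le c$. Each of the following holds with probability at least $1-\alpha$, simultaneously for all $k$ and $u\in\mathcal U$.*

*(i) On a given part, $|\hat Q(u,w)-e^{-v_k(u)}|\le C(\eta+\|w-w^{(k)}\|_1)$ for all $w$ with $\|w-w^{(k)}\|_1\le1$.*

*(ii) $|\hat v_k(u)-v_k(u)|\le C(\eta+\varepsilon^{1-1/K}\delta^{1/K})$.*

*Proof.* By Chernoff's bound, with probability at least $1-\alpha/3$ each label occurs at least $n/(8L)$ times in each part. Condition on such labels.

Let $\phi_k$ be the characteristic function of $\mathcal N_k$. Hoeffding's inequality, a union bound and (A3) give
$$\max_{a,u}\Big|\hat\phi_a(u)-\sum_kM_{ak}\phi_k(u)\Big|\le C\eta$$
with probability at least $1-\alpha/3$. Since $|\hat\phi_a|\le1$ and $|\phi_k(u)|^2=e^{-v_k(u)}$, part (i) follows from (8).

The anchors are independent of part 3, and there are at most $K^3$ anchor–label pairs. By the Dvoretzky–Kiefer–Wolfowitz inequality and (A3), with probability at least $1-\alpha/3$ each corresponding empirical law is within Kolmogorov distance $C\delta$ of the projected mixture in (1).

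The mixture for label $k$ gives mass at least a positive constant to the interval of radius $1/2$ about $u_i^T\mu^{(k)}$. For small $\delta$, this interval therefore contains an observation. The search grid then contains parameters whose mixtures are within $C/n$ of the true mixtures. Hence the fitted mixtures are within $C\delta$ of the true ones. Lemma 5 gives
$$|\tilde v_k(u_i)-v_k(u_i)|\le C(\delta+\varepsilon^{1-1/K}\delta^{1/K}).$$

Finally, $\hat Q(u,w^{(k)})$ on part 2 is a linear function of $z(u)$. By (2),
$$\sum_is_i(u)e^{-\tilde v_k(u_i)}-e^{-v_k(u)}=\sum_is_i(u)\{e^{-\tilde v_k(u_i)}-\hat Q(u_i,w^{(k)})\}+\hat Q(u,w^{(k)})-e^{-v_k(u)}.$$
Apply (i), the anchor bound and $\sum_i|s_i(u)|\le K^2$. Since $\psi$ is $e^L$-Lipschitz and $\psi(e^{-v})=v$ for $v\le L$, part (ii) follows. ∎

### Appendix C. Proofs of Theorems 1 and 2

**Preliminaries.** Suppose the variance estimates on $\mathcal U(T)$ have errors at most $e$. Then the fitted matrix satisfies $|u^T(\Gamma-\Sigma_{TT})u|\le2e$ on the net. The standard $1/4$-net bound gives $\|\Gamma-\Sigma_{TT}\|_{\rm op}\le4e$.

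For small $e$, (A1) shows that inverses of corresponding principal submatrices differ by at most $Ce$. A partial covariance or correlation is a smooth function of a well-conditioned $2\times2$ block of such an inverse. Thus there is a constant $c_2>0$ with the following property:

> If $e\le c_2\lambda$, all partial covariances and partial correlations within $T$ have error at most $\lambda/(8L^2)$.  (9)

Fix $k$ and $j$, and drop the superscript $k$. Put $\Omega=\Sigma^{-1}$. The coefficients in the regression of $X_j$ on all other variables are $\beta_l=-\Omega_{jl}/\Omega_{jj}$. By (A1) and (A2), $|\beta_l|\ge\lambda/L$ for $l\in A_j$. Also
$$\|\beta\|_2^2\le(\Omega^2)_{jj}/\Omega_{jj}^2\le L/\Omega_{jj}\le L^2.$$
This proves the bound $|A_j|\le L^4/\lambda^2$ used in Section 4.

**Screening visits $A_j$.** Consider the nets on all sets $S\cup\{j,l\}$ with $S\subseteq A_j^{(k)}$, over all $j,l,k$. Their union is deterministic and has log-cardinality at most $C(q+\log p)$. By (8), some $w\in\mathcal W_k$ is within $c_0\lambda$ of $w^{(k)}$. For small $c_0$, Lemma 6(i) and (5) show that (9) applies to all these sets, with these $w$, with probability at least $1-\alpha/2$.

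Suppose the search with this $w$ reaches $S\subsetneq A_j$. Put
$$B=A_j\setminus S,\qquad V=\{1,\dots,p\}\setminus(S\cup\{j\}),\qquad g=\operatorname{Cov}(X_V,X_j\mid X_S).$$
Then $g=\operatorname{Cov}(X_V\mid X_S)\beta_V$, and this conditional covariance matrix has eigenvalues in $[1/L,L]$. Thus $\|g\|_2\le L\|\beta_B\|_2$ and $\|g_B\|_2\ge\|\beta_B\|_2/L$. With $t_0=\lambda/(2L^2)$, we obtain
$$\|g\|_2^2\le L^4\|g_B\|_2^2,\qquad\|g_B\|_2^2\ge4t_0^2|B|.$$
Let $b(t)=|\{l\in B:|g_l|>t\}|$ and $m(t)=|\{l\in V:|g_l|>t/2\}|$. Then
$$\int_{t_0}^\infty2t\,b(t)\,dt\ge\tfrac34\|g_B\|_2^2,\qquad\int_0^\infty2t\,m(t)\,dt=4\|g\|_2^2\le4L^4\|g_B\|_2^2.$$
Since $3H/4>4L^4$, some $t\ge t_0$ has $b(t)\ge1$ and $m(t)\le Hb(t)$.

By (9), the estimation errors are at most $t/4$. The $b(t)$ nodes counted in $B$ have estimates larger than $3t/4$ in absolute value. Every node with such an estimate is counted by $m(t)$. So these $b(t)$ nodes have rank at most $Hb(t)$, and one branch adds exactly them. Repeating the argument shows that $A_j\in\mathcal S_j$.

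**Calibration is accurate.** Condition on part 1. By (4), the calibrated family satisfies
$$\log|\mathcal U|\le C\{q+\log p+\log(1+\varepsilon/\lambda)\}\le C(q+\log p+R^2).$$
The constants in (5) can be chosen so that $\eta\le c_3\lambda$ and $\delta\le c_3\lambda/R$, for any prescribed $c_3>0$. Then
$$\varepsilon^{1-1/K}\delta^{1/K}\le c_3^{1/K}\lambda\{(\varepsilon/\lambda)^{K-1}/R\}^{1/K}\le c_3^{1/K}\lambda.$$
By Lemma 6(ii), property (9) applies to every calibrated matrix with probability at least $1-\alpha/2$. We now work on the intersection of this event and the screening event.

**Selection returns $A_j$.** For $V\supseteq A_j$ with $j\notin V$, and for $l\in V$, the correlation $\rho=\rho(j,l\mid V\setminus\{l\})$ satisfies
$$\frac{\rho^2}{1-\rho^2}=\beta_l^2\,\Omega_{jj}\operatorname{Var}(X_l\mid X_{V\setminus\{l\}}).$$
It vanishes for $l\notin A_j$. For $l\in A_j$, the right side is smallest when $V$ contains all nodes except $j$, so $|\rho|\ge\lambda$.

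By (9), the left side of (3) therefore equals $A_j$ whenever $S$ or $S'$ equals $A_j$. Hence $S=A_j$ passes every comparison, and any other $S$ fails against $S'=A_j$. This proves Theorem 1.

**Stage II.** By (A4) and (9), every skeleton edge is in the CIG and survives all tests. If a CIG edge $j-l$ is not in the skeleton, one endpoint, say $l$, is not a descendant of the other. Then $X_j$ and $X_l$ are independent given the parents of $j$. By (A4), these parents form a subset of $A_j\setminus\{l\}$, so the edge is deleted. This proves Theorem 2. ∎

### Appendix D. Proof of Theorem 3

The construction matches moments, as is usual for mixture lower bounds (Heinrich and Kahn, 2018; Wu and Yang, 2020).

Let $\Phi_r$ be the centered Gaussian law with unit variances, correlation $r$ between $X_1$ and $X_2$, and all other correlations zero. For $r\in\{0\}\cup[\lambda,1/2]$, it satisfies (A1), (A2) and (A4). Its CIG and skeleton consist of the edge $1-2$ if $r>0$, and are empty otherwise. Mehler's formula states that
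$$\frac{d\Phi_r}{d\Phi_0}=\sum_{s\ge0}r^sh_s(x_1)h_s(x_2),\tag{10}$$
where the $h_s$ are the orthonormal Hermite polynomials.

We construct two instances of (1) with uniform labels. Population 1 is $\Phi_0$ in the first and $\Phi_\lambda$ in the second. Their observed laws will differ only for label 1, with
$$\chi^2(P_1'\,\|\,P_1)\le C\lambda^2/R^2.\tag{11}$$

Put $\Delta=K2^{K+1}\lambda/\varepsilon$. If $K\Delta>1/2$, which includes $\varepsilon=0$, then $R\le C$. In this case take $M=I$ and let all other populations be $\Phi_0$. By (10), the divergence is $\lambda^2/(1-\lambda^2)$, which gives (11).

If $K\Delta\le1/2$, put $r_1=\lambda$ and $r_k=(k-1)\Delta$ for $k\ge2$. In both models, population $k\ge2$ is $\Phi_{r_k}$, and row $k$ of $M$ is the $k$-th coordinate vector. The Lagrange weights $\ell_k=\prod_{i\ne k}r_i/(r_i-r_k)$ satisfy
$$\sum_k\ell_k=1,\qquad\sum_k\ell_kr_k^s=0\quad(1\le s<K).$$
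For $k\ge2$,
$$|\ell_k|=\frac{\lambda}{r_k-\lambda}\binom{K-1}{k-1}\le\frac{2^K\lambda}{\Delta}=\frac{\varepsilon}{2K}.$$
Let $\bar\Phi$ be the average of $\Phi_{r_2},\dots,\Phi_{r_K}$, and define
$$P_1=(1-\varepsilon/2)\Phi_0+(\varepsilon/2)\bar\Phi,\qquad P_1'=(1-\varepsilon/2)\sum_k\ell_k\Phi_{r_k}+(\varepsilon/2)\bar\Phi.$$
After collecting terms, all weights are nonnegative and sum to one. The weight of population 1 is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. So both confusion matrices belong to $\mathcal M_\varepsilon$. Since $\sum_k\ell_kr_k=0$, the two laws have equal covariance matrices, as claimed in Section 4.

For $s\ge K$, we have $|\sum_k\ell_kr_k^s|\le C\lambda(K\Delta)^{s-1}$. Using $P_1\ge\Phi_0/2$ and (10),
$$\chi^2(P_1'\,\|\,P_1)\le2\sum_{s\ge K}\Big(\sum_k\ell_kr_k^s\Big)^2\le C\lambda^2\Delta^{2K-2}.$$
Here $\varepsilon\ge\lambda$, so (11) follows.

By (11), $P_1$ and $P_1'$ are within total variation distance $C\lambda/R$. If $\xi$ exceeded this value, one observed law would satisfy (A3) for two different collections of graphs. Recovery would then be impossible, which proves the bound on $\xi$.

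The Kullback–Leibler divergence between the two samples is at most $Cn\lambda^2/R^2$. The Bretagnolle–Huber inequality gives $2\alpha\ge\frac12\exp(-Cn\lambda^2/R^2)$. Hence
$$n\ge c\lambda^{-2}R^2\log(1/\alpha).\tag{12}$$

Finally, take correct labels and $K$ identical populations, with a single correlation $\lambda$ at one of the $\binom p2$ pairs. Each such law has divergence $-\frac12\log(1-\lambda^2)\le\lambda^2$ from $\Phi_0$. Fano's inequality gives $\frac78\log\binom p2\le n\lambda^2+\log2$. Combining this with (12) proves the theorem. ∎

### Appendix E. Proof of Theorem 4

Constants here may depend on $r$. We use projections in the manner of Kalai et al. (2010).

The laws of $U^TX$ in two different populations are at total variation distance at least $1-2\varepsilon_0$. By Pinsker's inequality and (A1), their mean–covariance pairs are at Euclidean distance at least a constant $\gamma>0$.

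Let $\mathcal F$ be the class of $K$-component Gaussian mixtures on $\mathbb R^{r+1}$ with weights at least $1/L$, covariance eigenvalues in $[1/(3L),3L]$, and this separation in the first $r$ coordinates. For a unit vector $u$, put $Z_u=(U^TX,u^TX+Z)$, where $Z$ is an independently generated standard normal variable. The law of $Z_u$ belongs to $\mathcal F$. The lower eigenvalue bound holds because $1\le2\|Us+tu\|_2^2+3t^2$ for every unit vector $(s,t)$.

*Claim.* If two members of $\mathcal F$ differ by at most $\delta\le c$ on every half-space, their component means and covariances agree within $C\delta$ after a permutation.

The zero set of a nonzero linear or quadratic form $Q$ has spherical measure zero. By compactness, for each $\beta>0$ there is $c_\beta>0$ such that, for all such forms,
$$|Q|\ge c_\beta\|Q\|\quad\text{outside a set of normalized spherical measure at most }\beta.\tag{13}$$
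Hence, on a set of directions of measure at least $1/2$, the projected atoms within each mixture are pairwise at distance at least a constant $\gamma'\in(0,1]$.

Fix such a direction and an atom $\theta_0$ of the first mixture, with weight $\pi$. Apply Lemma 4 to the difference of the projected mixtures, with $N=2K$ and $3L$ in place of $L$. Some $h\in\{2^{-i}\gamma'/3:1\le i\le2K+1\}$ satisfies its gap condition. The ball of radius $h$ contains at most one atom from each mixture. Thus $F=\pi-\pi'E_{\theta'-\theta_0}$, where $\pi'=0$ if the second mixture has no atom there.

The bound for $s=0$ forces $\pi'\ge1/(2L)$. The bounds for $s=1,2$ then show that the two means and the two variances differ by at most $C\delta$. The balls are disjoint, so this defines a permutation. One permutation occurs on a set of directions of measure at least $1/(2\,K!)$. Applying (13) to the matched differences proves the claim.

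For each $u$ in a finite family $\mathcal U$, fit a member of $\mathcal F$ to the empirical law of $Z_u$, minimizing the half-space distance to within $1/n$. The Vapnik–Chervonenkis and bounded differences inequalities bound all empirical half-space errors by $C\{\log(|\mathcal U|/\alpha)/n\}^{1/2}$, with probability at least $1-\alpha/2$. When this quantity is small, the claim gives parameter errors of the same order.

The separation $\gamma$ then allows all fits to be aligned with one reference fit through their first $r$ coordinates. The last diagonal entries, minus one, estimate all $v_k(u)$ at this rate, up to one permutation.

Use these estimates for screening on part 1, pooling the $K$ lists for each node. Use them on part 2 in place of calibration. Both relevant families have log-cardinality $O(q+\log p)$, so the argument of Appendix C applies. ∎
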